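\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\T}{^{\rm T}}
\newcommand{\col}{\operatorname{col}}

\title{An Exact Rank Test for Persistent Excitation of Time-delay Systems with Independent Lipschitz Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-input multi-output plants with bounded solutions and arbitrary real delays are considered. Their nonlinearities are only locally Lipschitz, vanish at the origin, and satisfy an independence condition. For a single scalar nonlinearity, the condition says that it is affine on no interval. A rank test, consisting of at most $n$ steps of linear algebra for a plant of order $n$, is shown to be necessary and sufficient for all nondegenerate delayed regressors to be excitable from all initial data. When the test holds, the reachable delayed states fill an open set, and a random telegraph input almost surely gives persistent excitation on average. For input-to-state stable plants, periodic repetition of a long piece of this input gives uniform persistent excitation. Under a matching condition and a linear matrix inequality, the gradient identifier then converges exponentially. Without matching, the output determines a reduced plant, with its delays, up to explicit symmetries, among plants with no more nonlinearities for which independence holds jointly. The proof replaces Lie brackets, which need not exist, by a closed current carried by the reachable set.
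\end{abstract}

\section{Introduction}

On-line identification rests on persistent excitation (PE) of a regressor. The regressor contains the state, whereas the experimenter chooses only the input. For linear plants without delays, this gap is closed by controllability and sufficiently rich inputs \cite{BS86}. For linear time-delay plants it was closed in \cite{BO02,OBRD02,OBRD03}. The conditions found there are a sufficiently nonsmooth input and weak controllability, which is the Kalman rank condition over the field of fractions of the delay operators \cite{Morse76}.

Furtat and Orlov \cite{FO20} proposed a gradient identifier for single-input single-output time-delay plants with a Lipschitz nonlinearity of the state and a further nonlinearity of the output. Their convergence theorem assumes that a periodic input makes the nonlinear regressor PE along every trajectory, and that the plant is identifiable from its output. Both properties are supported by simulation only, and the multi-input multi-output (MIMO) case is left open. The present paper asks when these properties hold.

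The available tools need either derivatives of the nonlinearity or direct excitation of every state. A sufficient condition for identifiability is obtained in \cite{JT10} by linearization at an equilibrium. The algebraic theories of identifiability \cite{AW08} and accessibility \cite{CM17} of nonlinear delay systems differentiate the dynamics repeatedly. A first Lie bracket of Lipschitz vector fields can be defined \cite{RS01}, but longer brackets require more smoothness \cite{FR17}. Locally Lipschitz delay equations are identified in \cite{BDS26}, where the lags are known, the state is measured, and noise acts in every direction. The networks of \cite{AVHM26} are analytic, acyclic, free of delays, and excited at every node. We know of no earlier necessary and sufficient condition for Lipschitz delay plants in which some states are reached only through the nonlinearities.

For plants with bounded solutions and independent locally Lipschitz nonlinearities (Assumptions \ref{As1} and \ref{As2}), the following is obtained:
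\begin{enumerate}
\item[(i)] a finite rank test that decides whether every finite family of delayed states can fill an open set from all initial data (Theorem \ref{Th1});
\item[(ii)] a proof that the same test decides PE, with a random input that needs no knowledge of the plant, and with a periodic input if the plant is input-to-state stable (Theorem \ref{Th2});
\item[(iii)] exponential convergence of a MIMO gradient identifier under a matching condition and a linear matrix inequality (LMI), with the test in place of the PE and identifiability hypotheses (Theorem \ref{Th3});
\item[(iv)] a description of the plants that share the output of a given reduced plant, have no more nonlinearities, and are jointly independent with it; neither matching nor a list of candidate delays is needed (Theorem \ref{Th4}).
\end{enumerate}
The test says that a nonlinearity, once the input reaches it, acts as one more input. Nothing is assumed about the size of the Lipschitz constants in (i), (ii) and (iv). The discontinuous output nonlinearities allowed in \cite{FO20}, and the cube roots in the example of that paper, are not covered.

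Several ideas are borrowed. Families of trajectories of maximal rank go back to Krener \cite{Krener74}. Enlarging a set of constant control directions step by step is the method of \cite{JK85,AS05} for polynomial dynamics. Our independence condition is a variant of those used for neural networks in \cite{Sussmann92,AS93}; for accessibility of such networks under restrictions on the input matrix, see \cite{ADP95,SS97}. Currents are taken from geometric measure theory \cite{Federer69}, although only elementary facts are needed. The new step is to place a closed current on the reachable set. It turns directions that are tangent almost everywhere into exact translation symmetries, so the enlargement can be repeated without differentiating the plant again.

Section \ref{sec2} states the problem. The rank test is established in Section \ref{sec3}. Section \ref{sec4} treats excitation and the identifier, and Section \ref{sec5} treats unknown delays. Examples and conclusions are given in Sections \ref{sec6} and \ref{sec7}.

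\textit{Notations}. The Euclidean and Frobenius norms are written $|\cdot|$. For $\sigma\in\R$, put $(\delta^\sigma x)(t)=x(t-\sigma)$. The finite sums $\sum r_\sigma\delta^\sigma$ with real coefficients form a commutative ring $\cR$. It has no zero divisors, as one sees from the smallest exponents, and $\F$ denotes its field of fractions. A \emph{pulse} is a function $v:\R\to\R^n$ with finite support. It is identified with $\sum_\sigma v(\sigma)\delta^\sigma\in\cR^n$, so that applying a matrix over $\cR$ to the signal $v$ is the same as multiplying by it. Every subspace of $\F^n$ is spanned by its pulses. Nonlinear functions act on signals pointwise in time.

\section{Problem Formulation}\label{sec2}

The plant is
\begin{equation}\label{plant}
\dot x(t)=\sum_{i=0}^k\big[A_ix(t-\tau_i)+D_i\varphi(x(t-\tau_i))+B_iu(t-\tau_i)\big],\qquad y(t)=Cx(t),
\end{equation}
where $x\in\R^n$, $u\in\R^m$, the output has any dimension, and $0=\tau_0<\dots<\tau_k$. With $A=\sum A_i\delta^{\tau_i}$, and $B$, $D$ defined in the same way, it reads $\dot x=Ax+D\varphi(x)+Bu$. The $j$th column of $D$ is denoted by $D^j$.

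The components of $\varphi$, called \emph{channels}, have the form
\[
\varphi_j(x)=\phi_j(H_jx),\qquad j=1,\dots,l,
\]
where $H_j\ne0$ is a real $n_j\times n$ matrix and $\phi_j:\R^{n_j}\to\R$ is locally Lipschitz with $\phi_j(0)=0$. The choice $H_j=I$ gives a general function of the state, and $H_j=C$ gives a function of the output. The sign $\kappa=1$ is called \emph{admissible} for every $\phi_j$, and $\kappa=-1$ is admissible if $\phi_j$ is odd. Two channels with $\phi_{j'}=\phi_j$ and $H_{j'}=\kappa H_j$, for an admissible $\kappa$, can be merged. We suppose that this has been done.

Inputs are measurable, with components bounded by a fixed $\bar u>0$, which may be arbitrarily small. The \emph{data} of the plant at time $t$ are the restrictions of $x$ and $u$ to $[t-\tau_k,t]$. The initial function of $x$ is continuous.

\begin{assumption}\label{As1}
For any initial data, the solutions of \eqref{plant} exist for $t\ge0$ and are bounded uniformly over all inputs.
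\end{assumption}

\begin{assumption}\label{As2}
Choose any set of channels and one line $\lambda\mapsto b_j+\lambda e_j$ in $\R^{n_j}$, $e_j\ne0$, for each of them. Suppose that no two chosen channels with $\phi_{j'}=\phi_j$ have $(b_{j'},e_{j'})=\kappa(b_j,e_j)$ for an admissible sign $\kappa$. Then $1$, $\lambda$ and the functions $\phi_j(b_j+\lambda e_j)$ are linearly independent on every interval.
\end{assumption}

Assumption \ref{As1} is a uniform version of the bounded-input bounded-output hypothesis of \cite{FO20}. Assumption \ref{As2} concerns only the functions $\phi_j$, not the matrices or the delays. It cannot be dropped, as Section \ref{sec6} shows. To give nonsmooth examples, put
\begin{equation}\label{rough}
\phi^*(z)=\sum_{\nu\ge1}2^{-\nu}\big(|a_\nu\T z-r_\nu|-|r_\nu|\big),
\end{equation}
where the pairs $(a_\nu,r_\nu)$ are dense in $\{|a|<1\}\times\R$ and all their coordinates are algebraically independent over $\mathbb Q$. This function has Lipschitz constant at most one and is differentiable on no open set.

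\begin{proposition}\label{Pr1}
Assumption \ref{As2} holds in each of the following cases.
\begin{enumerate}
\item[(a)] There is one channel, and $\phi_1$ is affine on no line segment.
\item[(b)] Every $\phi_j$ is $\tanh$.
\item[(c)] $\phi_j=g_j+\epsilon\phi^*_j$, where $g_j$ is any $C^1$ function with $g_j(0)=0$, $\epsilon\ne0$, and $\phi_j^*$ has the form \eqref{rough}. Any two channels either have the same $g_j$ and $\phi_j^*$ or use disjoint sequences of pairs, and the coordinates of all the pairs used are algebraically independent.
\end{enumerate}
\end{proposition}

\begin{proof}
Case (a) is a restatement. Case (b) is essentially in \cite{Sussmann92}. By oddness take all $e_j>0$. In a nontrivial dependence, a term with the largest $e_j$ has the complex pole $\lambda=(-b_j+{\rm i}\pi/2)/e_j$, which no other term has. This is impossible.

In case (c), consider the field generated by the coordinates of the chosen lines. Its transcendence degree is finite. Hence, after the coordinates of finitely many pairs are adjoined to it, the coordinates of the remaining pairs are algebraically independent over it. A remaining pair of channel $j$ produces a kink at
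\[
\lambda=(r_\nu-a_\nu\T b_j)/(a_\nu\T e_j).
\]
By algebraic independence, no other pair produces a kink at this point, and neither does the same pair on a different line. Such points are dense. Thus a combination that is affine on an interval has zero coefficient at $\phi_j$.
\end{proof}

By (c), every list of $C^1$ nonlinearities vanishing at the origin is arbitrarily close in Lipschitz norm to a list that satisfies Assumption \ref{As2}, even when its members are repeated.

Fix any $0\le\sigma_1<\dots<\sigma_N$. A \emph{regressor} is a signal
\begin{equation}\label{reg}
\Phi(t)=\col\{g(x(t-\sigma_1),\dots,x(t-\sigma_N)),\,u(t-\sigma_1),\dots,u(t-\sigma_N)\},\qquad t\ge\sigma_N,
\end{equation}
where $g$ is continuous and nondegenerate, in the sense that its components are linearly independent on every open set. Up to the order of the entries, this includes the regressor of \cite{FO20},
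\begin{equation}\label{stdreg}
\Phi(t)=\col\{x(t-\sigma_i),\ \varphi(x(t-\sigma_i)),\ u(t-\sigma_i)\}_{i=1}^N .
\end{equation}
Indeed, suppose that a combination of the entries of $x$ and $\varphi(x)$ is constant on a ball. Restricting it to a line in general position and using Assumption \ref{As2} shows that the coefficients of $\varphi$ vanish. The other coefficients then vanish too.

We call $\Phi$ \emph{PE on average} if there are $\alpha,T>0$ and instants $a_1,a_2,\dots$, with $a_{i+1}\ge a_i+T$ and $a_i=O(i)$, such that
\begin{equation}\label{PE}
\max_{0\le s\le T}\Big|\int_{a_i}^{a_i+s}c\T\Phi(t)\,dt\Big|\ge\alpha|c|\qquad\text{for all $c$ and $i$.}
\end{equation}
It is \emph{uniformly PE} if, in addition, the gaps $a_{i+1}-a_i$ are bounded. This integrated form is in the spirit of \cite{MN77}. By the Cauchy--Schwarz inequality it implies $\int_{a_i}^{a_i+T}\Phi\Phi\T dt\ge(\alpha^2/T)I$. So uniform PE implies the usual PE inequality for all large times.

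A random input is called \emph{rich} if, for every $T$ and every nonempty weak$^*$ open set $\cO$ of inputs on $[0,T]$, there is $q>0$ such that for all $t\ge0$
\[
\mathbb P\big(u(t+\cdot)|_{[0,T]}\in\cO\ \big|\ u|_{[0,t]}\big)\ge q\qquad\text{almost surely.}
\]
An example is the \emph{random telegraph input}, whose components switch between $\pm\bar u$ at the times of independent Poisson processes. This input is Markov. Signals with values $\pm\bar u$, prescribed initial signs and finitely many switchings are weak$^*$ dense, and they depend continuously on the switching times. Richness follows.

The objective is to decide from $A$, $B$, $D$, $H_j$ and the list of functions $\phi_j$ whether the regressors can be made PE, and to draw the consequences for identification.

\section{Rank test and reachability of the delayed states}\label{sec3}

Let $\cV'$ be a subspace of $\F^n$. Channel $j$ is \emph{active} on $\cV'$ if $H_j\cV'\ne0$. Active channels $j,j'$ are \emph{twins} on $\cV'$ if
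\[
\phi_{j'}=\phi_j\quad\text{and}\quad H_{j'}=\kappa\delta^\theta H_j\ \text{ on }\cV'
\]
for an admissible sign $\kappa$ and some $\theta\in\R$. The pair $(\kappa,\theta)$ is then unique, and being twins is an equivalence relation. In each class $K$ choose a representative $j(K)$, let $(\kappa_j,\theta_j)$ relate $j\in K$ to it, and put
\[
D^K=\sum_{j\in K}\kappa_j\delta^{\theta_j}D^j .
\]
Every pulse $v\in\cV'$ satisfies
\begin{equation}\label{merge}
D\varphi(v)=\sum_KD^K\varphi_{j(K)}(v).
\end{equation}
Define subspaces of $\F^n$ by
\begin{equation}\label{rec}
\cV_0=B\,\F^m,\qquad \cV_{\nu+1}=\cV_\nu+A\cV_\nu+\sum_K\F D^K,
\end{equation}
where $K$ runs over the twin classes on $\cV_\nu$. The sequence is constant after at most $n$ steps. Denote its limit by $\cV$. The \emph{rank test} is the condition
\begin{equation}\label{test}
\cV=\F^n .
\end{equation}

The test has a familiar form when the $\phi_j$ are pairwise different, since all classes are then singletons. Define the \emph{graph of the plant} by drawing the edges $u\to j$, $j'\to j$ and $j\to y$ when, for some $\nu\ge0$, the matrix $H_jA^\nu B$, $H_jA^\nu D^{j'}$ or $CA^\nu D^j$, respectively, is nonzero. Then \eqref{test} says that every channel lies on a path from $u$ and
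\[
\operatorname{rank}_{\F}\,[\,B\ \ D\ \ AB\ \ AD\ \ \dots\ \ A^{n-1}B\ \ A^{n-1}D\,]=n .
\]
This is weak controllability with the nonlinearities counted as inputs.

For given initial data and $t>\sigma_N$, let $\mathcal X(t)\subset\R^{nN}$ be the set of vectors $\col\{x(t-\sigma_i)\}$ produced by all inputs.

\begin{theorem}\label{Th1}
Let Assumptions \ref{As1} and \ref{As2} hold.
\begin{enumerate}
\item[(a)] There is $T_*\ge0$, depending only on the plant, with the following property. For any initial data, any $\sigma_1,\dots,\sigma_N$ and any open interval $J\subset(\sigma_N,\infty)$, there are $t_0\in J$ and $X_0\in\mathcal X(t_0)$ such that
\[
X_0+\col\{v(-\sigma_i)\}\in\mathcal X(t_0)
\]
for all sufficiently small pulses $v\in\cV$ supported in $(T_*-t_0,\infty)$. In particular, if \eqref{test} holds, then $\mathcal X(t)$ has nonempty interior for a dense set of $t>T_*+\sigma_N$.
\item[(b)] If $p$ is a row over $\cR$ with $p\cV=0$, then $px\equiv0$ for every solution with zero initial data, extended by zero to negative times.
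\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} Part (a) takes four steps, and part (b) is proved in the fifth.

\subsection{Separation of the channels}

Let $U$ be a real vector space of pulses with $\delta^sU\subset U$ for all $s\ge0$. Consider a finite sum
\[
S(v)=\sum_{j,\theta}c_{j\theta}\,\phi_j(b_{j\theta}+h_{j\theta}v),\qquad h_{j\theta}v=H_jv(\theta),\quad v\in U,
\]
with real coefficients $c_{j\theta}$ and real vectors $b_{j\theta}$. A term is \emph{idle} if $h_{j\theta}=0$ on $U$. Two terms that are not idle are \emph{alike} if $\phi_{j'}=\phi_j$ and $(b_{j'\theta'},h_{j'\theta'})=\kappa(b_{j\theta},h_{j\theta})$ on $U$ for an admissible sign $\kappa$. Alike terms can be collected into one.

\begin{lemma}\label{L1}
Suppose that $S$ is affine near the origin of every finite-dimensional subspace of $U$. After the idle terms are dropped and the alike terms are collected, all coefficients are zero. Consequently $S$ is constant on $U$, and $\sum c_{j\theta}\phi_j(h_{j\theta}v)=0$ on $U$.
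\end{lemma}

\begin{proof}
Suppose that some terms with nonzero coefficients remain. Choose $v\in U$ with $h_{j\theta}v\ne0$ for one of them. Let $s\ge0$ be the largest number such that $h_{j\theta}\delta^sv\ne0$ for some remaining term. It exists because $v$ has finite support.

Each channel has at most one remaining term with $h_{j\theta}\delta^sv\ne0$. Indeed, if $(j,\theta)$ is such a term and $(j,\theta')$ remains with $\theta'>\theta$, then
\[
h_{j\theta'}\delta^{s+\theta'-\theta}v=h_{j\theta}\delta^sv\ne0,
\]
contrary to the choice of $s$.

No two remaining terms are alike. Choose $v'\in U$ outside those of the finitely many subspaces $\{h_{j'\theta'}=\kappa h_{j\theta}\}$ that are proper. For small $\epsilon\ne0$, the points $b_{j\theta}+\epsilon h_{j\theta}v'$ of two remaining terms with the same function are then not related by an admissible sign. The function $\lambda\mapsto S(\epsilon v'+\lambda\delta^sv)$ is affine near zero. This is a nontrivial dependence with at most one line per channel, which contradicts Assumption \ref{As2}.

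The last assertion holds because $\phi_j(0)=0$ and alike terms are collected with the same signs when all $b_{j\theta}$ are replaced by zero.
\end{proof}

\begin{lemma}\label{L2}
For any subspace $\cV'$ of $\F^n$, the columns $D^K$ and the pulses $D\varphi(v)$, where $v$ runs over the pulses in $\cV'$, have the same span over $\F$.
\end{lemma}

\begin{proof}
One inclusion is \eqref{merge}. For the other, let a row $p$ over $\cR$ annihilate all these pulses $D\varphi(v)$. Multiply \eqref{merge} by $p$ and evaluate at time zero. This gives
\[
\sum_{K,\theta}c_{K\theta}\,\phi_{j(K)}(H_{j(K)}v(\theta))=0,
\]
where $c_{K\theta}$ is the coefficient of $\delta^{-\theta}$ in $pD^K$. The pulses in $\cV'$ form a space invariant under all shifts, so no term is idle. If the terms $(j,\theta)$ and $(j',\theta')$ are alike, then $H_{j'}=\kappa\delta^{\theta'-\theta}H_j$ on $\cV'$. For representatives this forces $j'=j$, and then $\theta'=\theta$. Lemma \ref{L1} gives $pD^K=0$ for every $K$.
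\end{proof}

\subsection{A family of trajectories of maximal rank}

Let $\Lambda$ be the set of numbers $-\sigma_i-i_1\tau_1-\dots-i_k\tau_k$ with $1\le i\le N$ and integers $i_1,\dots,i_k\ge0$. It has finitely many points in each bounded interval, and $\Lambda-\tau_i\subset\Lambda$. Shrink $J$ to a bounded open interval containing no point of $-\Lambda$. Then
\[
\Lambda_0=\{\theta\in\Lambda:\ t+\theta>0\}
\]
is the same finite set for all $t\in J$, and it contains every $-\sigma_i$. Let $E$ be the finite-dimensional real space of pulses supported in $\Lambda_0$, and let $\pi$ denote multiplication of a signal by the indicator of $\Lambda_0$. If $t\in J$ and a pulse $v$ is supported in $(-t,\infty)$, then $v$ vanishes on $\Lambda\setminus\Lambda_0$. Therefore
\begin{equation}\label{proj}
\pi Av=\pi A\pi v,\qquad\text{and likewise for $B$ and $D$.}
\end{equation}

Put $f(v)=Av+D\varphi(v)$. For $t\in J$, the vector $\xi(t)=\pi x(t+\cdot)\in E$ satisfies
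\begin{equation}\label{chain}
\dot\xi=\pi f(\xi)+f_0(t)+\sum_{\theta\in\Lambda_0}(\pi\delta^\theta B)\,u(t+\theta).
\end{equation}
Here $f_0$ collects the values of $x$ and $u$ at negative times. It is a bounded Borel function determined by the initial data. Let $E_B\subset E$ be the real span of the columns of the matrices $\pi\delta^\theta B$, $\theta\in\Lambda_0$.

Enumerate as $\eta_1,\eta_2,\dots$ all products of a coordinate vector of $\R^m$ with a trapezoidal function of height one whose four corners are at positive rational times. Choose $\epsilon_\nu>0$ with $\sum\epsilon_\nu\|\dot\eta_\nu\|_\infty\le\bar u$, and apply the inputs
\[
u=\sum_\nu q_\nu\epsilon_\nu\dot\eta_\nu,\qquad q\in Q=[-1,1]^{\mathbb N}.
\]
Give $Q$ the product of the uniform probability measures. The resulting function $\xi(t,q)$ is continuous, and it is Lipschitz in any finite set of its variables. So all partial derivatives $\partial_\nu\xi=\partial\xi/\partial q_\nu$ exist almost everywhere on $J\times Q$. Let $R(t,q)\subset E$ be their span.

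We claim that $E_B\subset R(t,q)$. If $h\dot\eta_\nu$ is added to the input, the increment $x'$ of the solution satisfies
\[
x'(s)=h(B\eta_\nu)(s)+\int_0^s\big[f(x+x')-f(x)\big]\,dt .
\]
By Gronwall's inequality, $|x'-hB\eta_\nu|\le M|h|\,\|\eta_\nu\|_{L^1}$ on $[0,\sup J]$, with $M$ independent of $\nu$ and $h$. Fix $\theta\in\Lambda_0$ and a coordinate vector $e$. Choose $\eta_\nu$ equal to $e$ at $t+\theta$, with a short support that contains no other point of $t+\Lambda$. Then
\[
\epsilon_\nu^{-1}\partial_\nu\xi(t,q)=\pi\delta^\theta Be+O(\|\eta_\nu\|_{L^1}).
\]
The support can be arbitrarily short and $R(t,q)$ is closed, so the claim follows.

Let $d$ be the essential maximum of $\dim R(t,q)$. Some $d$ of the partial derivatives are independent on a set of positive measure. Renumber them as $\partial_1\xi,\dots,\partial_d\xi$. Almost everywhere, they are either dependent or a basis of $R(t,q)$. In both cases $w\wedge\partial_1\xi\wedge\dots\wedge\partial_d\xi=0$ for all $w\in E_B$.

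By Fubini's theorem, the other coordinates of $q$ can be frozen so that these properties persist. We obtain a Lipschitz map and its Jacobian multivector,
\[
\Xi:J\times(-1,1)^d\to\R\times E,\qquad \Xi=(t,\xi),\qquad \cJ=\partial_t\Xi\wedge\partial_1\Xi\wedge\dots\wedge\partial_d\Xi ,
\]
with $\cJ\ne0$ on a set of positive measure. Identify $E$ with $\{0\}\times E$, and put $F(t,\xi)=(1,\pi f(\xi)+f_0(t))$. By \eqref{chain}, $\partial_t\Xi-F(\Xi)\in E_B$. Hence, almost everywhere,
\begin{equation}\label{tangent}
w\wedge\cJ=0\quad(w\in E_B),\qquad F(\Xi)\wedge\cJ=0 .
\end{equation}

\subsection{A closed current on the reachable set}

By Rademacher's theorem, there is a point $a$ at which $\Xi$ is differentiable with injective derivative. Let $\Pi:\R\times E\to\R^{d+1}$ be a left inverse of this derivative, and put $\Gamma(s)=\Pi(\Xi(s)-\Xi(a))$. Then $\Gamma(s)=s-a+o(|s-a|)$. Choose a small closed ball $\mathbb B$ with centre $a$ and radius $r$ such that $|\Gamma(s)-(s-a)|\le r/2$ on $\partial\mathbb B$. The set
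\[
O=\{z\in\R\times E:\ |\Pi(z-\Xi(a))|<r/2\}
\]
is open, convex and disjoint from $\Xi(\partial\mathbb B)$. Define a finite measure on $O$, with values in the $(d+1)$-vectors, by
\[
\mu(Z)=\int_{\mathbb B\cap\Xi^{-1}(Z)}\cJ\,ds .
\]
It acts on $(d+1)$-forms by $\mu(\omega)=\int_{\mathbb B}\Xi^*\omega$. Its support lies in the compact set $\Xi(\mathbb B)$, all of whose points are reached by the plant. It has the following two properties.

First, $\mu(d\omega)=0$ for every smooth $d$-form $\omega$ with compact support in $O$. This is Stokes' theorem, because $\omega$ vanishes near $\Xi(\partial\mathbb B)$.

Second, $\mu\ne0$. The linear homotopy from $\Gamma$ to $s\mapsto s-a$ shows that $\Gamma$ has degree one over the open ball of radius $r/2$ about the origin. So, for a bump function $\chi$ supported in that ball,
\[
\int_{\mathbb B}\chi(\Gamma)\det\nabla\Gamma\,ds=\int\chi\ne0 .
\]
The left side is the value of $\mu$ on the pullback of $\chi\,ds$ by the map $z\mapsto\Pi(z-\Xi(a))$.

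Both formulas pass from smooth maps to the Lipschitz map $\Xi$ by mollification, since the mollified maps converge uniformly and their derivatives converge boundedly almost everywhere.

Write $\mu=\vec\mu\,|\mu|$, where $|\mu|$ is the total variation, and define
\[
\mathcal T(z)=\{w\in E:\ w\wedge\vec\mu(z)=0\},\qquad
\cW=\{w\in E:\ w\in\mathcal T(z)\text{ for $|\mu|$-almost every }z\}.
\]
By \eqref{tangent}, $E_B\subset\cW$ and $F\wedge\mu=0$.

Let $w\in\cW$. For a smooth $(d+1)$-form $\omega$ with compact support in $O$, Cartan's formula gives
\[
\mu(\partial_w\omega)=\mu(d\,\iota_w\omega)+\mu(\iota_w d\omega)=0+(w\wedge\mu)(d\omega)=0 .
\]
Thus the derivative of $\mu$ along $w$ vanishes. Since $O$ is convex,
\begin{equation}\label{inv}
\mu(Z+w)=\mu(Z)\qquad\text{whenever } w\in\cW\text{ and }Z,\ Z+w\subset O .
\end{equation}
For such $Z$ and $w$ it follows that
\[
\int_ZF(z+w)\wedge d\mu(z)=\int_{Z+w}F\wedge d\mu=0 .
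\]
Subtract $\int_ZF\wedge d\mu=0$. The term $f_0$ cancels, and the difference $F(z+w)-F(z)$ is continuous in $w$. Using a countable dense subset of $\cW$, we conclude that for $|\mu|$-almost every $z=(t,\xi)$,
\begin{equation}\label{key}
\pi f(\xi+w)-\pi f(\xi)\in\mathcal T(z)\qquad\text{for all sufficiently small }w\in\cW .
\end{equation}
The subspace on the right does not depend on $w$. This relation takes the place of Lie brackets.

\subsection{Enlargement of the invariant directions}\label{step4}

Fix a point $(t_0,\xi_0)\in O$ in the support of $\mu$. We prove by induction that there are numbers $T_\nu\ge0$, depending only on the plant, such that
\begin{equation}\label{claim}
\pi U_\nu\subset\cW,\qquad U_\nu=\{\text{pulses in $\cV_\nu$ supported in }(T_\nu-t_0,\infty)\}.
\end{equation}

It suffices to find $T\ge0$ and a basis of $\cV_\nu$ made of pulses $v_i$, both depending only on the plant, such that
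\begin{equation}\label{gen}
\pi\delta^\rho v_i\in\cW\qquad\text{for all $i$ and all }\rho>T-t_0 .
\end{equation}
To see this, let $V$ be the matrix with columns $v_i$. A nonzero maximal minor of $V$, divided by its lowest monomial, has the form $1-\varrho$, where $\varrho\in\cR$ has only positive exponents. Cramer's rule gives a matrix $V'$ over $\cR$ with $(1-\varrho)v=VV'v$ for all $v\in\cV_\nu$. Hence, for every integer $s\ge1$,
\[
v=V(1+\varrho+\dots+\varrho^{s-1})V'v+\varrho^sv .
\]
Let all exponents in $V'$ be at least $-T'$, where $T'\ge0$, and put $T_\nu=T+T'$. For $v\in U_\nu$, the first term is a real combination of the pulses $\delta^\rho v_i$ in \eqref{gen}. For large $s$, the second term is supported in $(0,\infty)$ and is annihilated by $\pi$. This gives \eqref{claim}.

For $\nu=0$, take a basis among the columns of $B$, and $T=0$. Let $\rho>-t_0$. If $\rho\in\Lambda_0$, the columns of $\pi\delta^\rho B$ lie in $E_B$. Otherwise they vanish by \eqref{proj}. So \eqref{gen} holds.

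Suppose that \eqref{claim} holds for $\nu$. Take a point $z=(t,\xi)$ at which \eqref{key} holds, and a linear form $\ell$ on $E$ that vanishes on $\mathcal T(z)$. Put $c_{j\theta}=\ell(\pi\delta^\theta D^j)$. By \eqref{key} and \eqref{proj}, the function
\[
\ell(\pi Av)+\sum_{j=1}^l\sum_{\theta\in\Lambda_0}c_{j\theta}\,\phi_j\big(H_j\xi(\theta)+H_jv(\theta)\big)
\]
is constant on the set of $v\in U_\nu$ with $\pi v$ small. The space $U_\nu$ is invariant under $\delta^s$ for $s\ge0$. Lemma \ref{L1} therefore gives
\[
\ell(\pi Av)=0,\qquad \ell(\pi D\varphi(v))=0\qquad\text{for all }v\in U_\nu .
\]
This holds for every such $\ell$ and almost every $z$. Hence $\pi Av$ and $\pi D\varphi(v)$ lie in $\cW$ for all $v\in U_\nu$.

By Lemma \ref{L2}, $\cV_{\nu+1}$ has a basis whose members have the form $v$, $Av$ or $D\varphi(v)$, with pulses $v\in\cV_\nu$. These three operations commute with shifts. Choose $T$ so large that $\delta^\rho v\in U_\nu$ for all $\rho>T-t_0$ and each of the finitely many $v$ involved. This choice depends only on $T_\nu$ and on their supports. Then \eqref{gen} holds for $\cV_{\nu+1}$, which completes the induction.

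Put $T_*=T_n$. By \eqref{inv}, the support of $\mu$ contains $(t_0,\xi_0+w)$ for all small $w\in\cW$. So $\xi_0+\pi v$ is reached at time $t_0$ for all small $v\in U_n$. Reading off the coordinates $-\sigma_i$ proves the first assertion of (a). If $\cV=\F^n$ and $J\subset(T_*+\sigma_N,\infty)$, every pulse supported on the points $-\sigma_i$ belongs to $U_n$. This proves the second assertion.

\subsection{Solutions with zero initial data}\label{step5}

Fix an input. The solution is bounded, so it is unchanged if all $\phi_j$ are multiplied by a common radial cutoff of large radius. This makes them globally Lipschitz and preserves their equalities and oddness. The Picard iterates
\[
x^{(0)}=0,\qquad x^{(s+1)}(t)=\int_{-\infty}^t\big[Ax^{(s)}+D\varphi(x^{(s)})+Bu\big]\,dt'
\]
then converge to $x$ locally uniformly.

Suppose that $x^{(s)}$ is annihilated by every row over $\cR$ that annihilates $\cV$. Then $H_jx^{(s)}=0$ for the channels that are not active on $\cV$, and $x^{(s)}$ satisfies the twin relations of $\cV$. So \eqref{merge} holds for the signal $x^{(s)}$. If $p\cV=0$, then $pA\cV=0$, $pB=0$ and $pD^K=0$, because $\cV$ is a fixed point of \eqref{rec}. Since $p$ commutes with the integral, $px^{(s+1)}=0$. Induction and passage to the limit prove (b), and with it Theorem \ref{Th1}. \qed

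\begin{remark}\label{Rm1}
Channels with $D^j\in\cV_0$ may be left out of Assumption \ref{As2} and of the recursion \eqref{rec}, and Theorem \ref{Th1} remains valid. In Section \ref{step4}, such a channel has $c_{j\theta}=0$ for $\theta>T_\nu-t_0$, since $\delta^\theta D^j\in U_\nu$, and its other terms are idle. In Section \ref{step5} it has $pD^j=0$. Thus nonlinearities that enter along the input directions may be arbitrary locally Lipschitz functions, such as saturations and dead zones.
\end{remark}

\section{Persistent excitation and adaptive identifier design}\label{sec4}

The plant is called input-to-state stable (ISS) if $|x(t)|$ is bounded by a $\mathcal{KL}$ function of the norm of the initial function and of $t$, plus a class $\mathcal K$ function of the supremum of $|u|$ on $[-\tau_k,t]$.

\begin{theorem}\label{Th2}
Let Assumptions \ref{As1} and \ref{As2} hold, and let $u$ be a rich random input.
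\begin{enumerate}
\item[(a)] If \eqref{test} holds, then for any initial data every regressor \eqref{reg} is almost surely PE on average.
\item[(b)] If \eqref{test} holds and the plant is ISS, then for every regressor the following is true almost surely. For all sufficiently large $T_p$, the periodic repetition of $u|_{[0,T_p)}$ makes the regressor uniformly PE along every solution.
\item[(c)] If \eqref{test} fails, there are $\sigma_1,\dots,\sigma_N$ and $c\ne0$ such that the regressor \eqref{stdreg} satisfies $c\T\Phi\equiv0$ for zero initial data and every input.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $T'=T_*+\sigma_N+1$ and $J=(T'-1,T')$. For any data and any $c\ne0$, some input makes $c\T\Phi$ nonzero on a subset of $J$ of positive measure. Indeed, suppose first that $c$ has a nonzero coefficient at a component of $u(t-\sigma_i)$. Apply a single step to this component, timed so that $u(t-\sigma_i)$ jumps inside $J$. All other entries of $\Phi$ are continuous at that instant, so $c\T\Phi$ jumps. If $c$ involves only $g$, use the open set given by Theorem \ref{Th1}(a), the nondegeneracy of $g$, and continuity in time.

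Apply this on consecutive intervals of length $T'$. Each of them lowers the dimension of the space of vectors $c$ for which $c\T\Phi$ has vanished so far, until that space is trivial. Put $T=T'\dim\Phi$ and, for data $\zeta$ and an input $u$ on $[0,T]$,
\[
\beta(\zeta,u)=\min_{|c|=1}\ \max_{\sigma_N\le s\le T}\Big|\int_{\sigma_N}^sc\T\Phi\,dt\Big| .
\]
We have shown that for every $\zeta$ there is $u$ with $\beta(\zeta,u)>0$.

Use the uniform topology for $x$ and the weak$^*$ topology for $u$. Weak$^*$ convergence of inputs implies uniform convergence of their integrals. By Gronwall's inequality the solutions depend continuously on $(\zeta,u)$, and so does $\beta$. By Assumption \ref{As1} and the Arzel\`a--Ascoli theorem, all data reachable from the given initial data lie in a compact set $\cK$. Hence there are $\alpha>0$, a finite open cover $\{\cK_i\}$ of $\cK$, and nonempty open sets $\cO_i$ of inputs, such that $\beta\ge\alpha$ on each $\cK_i\times\cO_i$.

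Call the block $[sT,(s+1)T]$, $s=0,1,\dots$, good if $\beta\ge\alpha$ for its initial data and its input. By richness, there is $q>0$ such that each block is good with conditional probability at least $q$, given the past. By the strong law of large numbers for bounded martingale differences, the good blocks almost surely have lower density at least $q$. They supply the windows in \eqref{PE}.

(b) By ISS and \eqref{plant}, there is one compact set $\cK$ that contains the data of every solution at all large times. Take $u^0$ with $\beta(0,u^0)>0$. Precede it by a stretch of zero input, long enough to bring all of $\cK$ into the set where $\beta(\cdot,u^0)>\beta(0,u^0)/2$. By continuity and compactness, the combined input has a weak$^*$ neighbourhood $\cO$ whose members produce a window \eqref{PE}, with a common $\alpha>0$, from all data in $\cK$. Almost surely some piece of the rich input lies in $\cO$. If $[0,T_p)$ contains this piece, then along every solution each sufficiently late period contains such a window.

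(c) Choose a nonzero row $p$ over $\cR$ with $p\cV=0$. After multiplication by a power of $\delta$, its exponents are nonnegative. Take them as the $\sigma_i$ and apply Theorem \ref{Th1}(b).
\end{proof}

Part (b) supplies, for ISS plants, the periodic PE input postulated in \cite{FO20}. We now turn to a MIMO version of the identifier of that paper, with correction by the output error.

\begin{assumption}\label{As3}
A known list $\sigma_1,\dots,\sigma_N$ contains all the delays $\tau_i$. With $\Phi$ given by \eqref{stdreg}, the plant has the matched form
\[
\dot x=(M_0+G\Theta)\Phi ,
\]
where $M_0$, $G$, $C$ and $\varphi$ are known, $G$ has full column rank, and the matrix $\Theta$ is unknown. The channels that are not functions of $y$ form a vector $\bar\varphi(x)$ with global Lipschitz constant $L$.
\end{assumption}

Let $\hat\Phi$ be obtained from $\Phi$ by replacing $x$ with $\hat x$, except in the channels that are functions of $y$, which are evaluated at the measured output. The identifier, started at $t=\sigma_N$ from an arbitrary $\hat\Theta$ and an arbitrary continuous initial function, is
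\begin{equation}\label{id}
\dot{\hat x}=(M_0+G\hat\Theta)\hat\Phi+Y(y-C\hat x),\qquad
\dot{\hat\Theta}=\gamma\,(y-C\hat x)\hat\Phi\T,\qquad\gamma>0 .
\end{equation}
Let $\bar D_i$ consist of the columns of $D_i$ that multiply $\bar\varphi$. Consider the following quadratic form in the vectors $\chi_0,\dots,\chi_k,\psi_0,\dots,\psi_k$:
\begin{align*}
\Psi={}&2\chi_0\T P\Big[\sum_{i=0}^k(A_i\chi_i+\bar D_i\psi_i)-YC\chi_0\Big]\\
&+\sum_{i=1}^k\big(\chi_0\T S_i\chi_0-\chi_i\T S_i\chi_i\big)+\sum_{i=0}^k\lambda_i\big(L^2|\chi_i|^2-|\psi_i|^2\big).
\end{align*}
Its negative definiteness is an LMI in $P$, $PY$, $S_i$ and $\lambda_i$. As in \cite{FO20}, the LMI involves the true matrices, so in practice it is imposed over a set known to contain them.

\begin{theorem}\label{Th3}
Let Assumptions \ref{As1}--\ref{As3} and the test \eqref{test} hold. Suppose that there are symmetric matrices $P>0$, $S_i>0$ and numbers $\lambda_i>0$ such that $\Psi$ is negative definite and $PG=C\T$. Then, for any initial data and any rich input, $\hat x-x$ and $\hat\Theta-\Theta$ almost surely tend to zero exponentially. If the plant is ISS, the same convergence holds along every solution under the periodic inputs of Theorem \ref{Th2}(b).
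\end{theorem}

\begin{proof}
The errors $\varepsilon=x-\hat x$ and $\Delta=\Theta-\hat\Theta$ satisfy
\begin{equation}\label{err}
\dot\varepsilon=(A-YC)\varepsilon+\bar D[\bar\varphi(x)-\bar\varphi(\hat x)]+G\Delta\hat\Phi,\qquad
\dot\Delta=-\gamma\,C\varepsilon\,\hat\Phi\T ,
\end{equation}
where $\bar D=\sum\bar D_i\delta^{\tau_i}$. Following \cite{FO20}, put
\[
V(t)=\varepsilon\T P\varepsilon+\sum_{i=1}^k\int_{t-\tau_i}^t\varepsilon\T S_i\varepsilon\,ds+\gamma^{-1}|\Delta|^2 .
\]
The terms of $\dot V$ that contain $\Delta$ cancel, because $PG=C\T$. Substitute $\chi_i=\varepsilon(t-\tau_i)$ and $\psi_i=[\bar\varphi(x)-\bar\varphi(\hat x)](t-\tau_i)$ in $\Psi$. Its last sum is then nonnegative, so
\[
\dot V\le\Psi\le-c_0|\varepsilon|^2
\]
for some $c_0>0$. Hence $\varepsilon$, $\Delta$, $\Phi$ and $\hat\Phi$ are bounded.

By Theorem \ref{Th2}, $\Phi$ is PE on average. Enlarge $T$ and thin out the windows by a fixed factor, so that $T\ge\sigma_N$, $a_1\ge2\sigma_N$, and the intervals $[a_i-\sigma_N,a_i+T]$ are disjoint. Fix $a=a_i$ and put
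\[
J=[a,a+T],\qquad \cE=\int_{a-\sigma_N}^{a+T}|\varepsilon|^2dt .
\]
Below, $M$ denotes various constants independent of $i$. From \eqref{err}, $|\Delta(t)-\Delta(a)|\le M\sqrt\cE$ on $J$. Also $\|\hat\Phi-\Phi\|_{L^2(J)}\le M\sqrt\cE$. Therefore
\begin{equation}\label{res}
\|\dot\varepsilon-G\Delta(a)\Phi\|_{L^2(J)}\le M\sqrt\cE .
\end{equation}
Integrate from $a$ and apply \eqref{PE} to the rows of $G\Delta(a)$. Since $G$ has full column rank,
\[
|\Delta(a)|\le M\big(\max_J|\varepsilon|+\sqrt\cE\big).
\]
On the other hand, \eqref{res} gives
\[
\max_J|\varepsilon|^2\le\cE/T+2\sqrt\cE\,\|\dot\varepsilon\|_{L^2(J)}\le M\big(\cE+\sqrt\cE\,|\Delta(a)|\big).
\]
These two inequalities imply $|\Delta(a)|^2+\max_J|\varepsilon|^2\le M\cE$. Consequently
\[
V(a+T)\le M\cE\le(M/c_0)\,[V(a-\sigma_N)-V(a+T)].
\]
So $V$ contracts by a fixed factor across each enlarged window, and it never increases. Since $a_i=O(i)$, it decays exponentially.
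\end{proof}

\begin{remark}
The test cannot be weakened if convergence is required for every candidate list and all initial data. If it fails, include in the list the delays given by Theorem \ref{Th2}(c). For every vector $b$, the parameters $\Theta$ and $\Theta+bc\T$ then give the same solution from zero data under every input. No identifier can tell them apart.
\end{remark}

\section{Case of unknown time-delays}\label{sec5}

Theorem \ref{Th3} already selects the true delays from any finite list of candidates, since the coefficients of the other candidates tend to zero. In this section there is no such list, no matching condition and no LMI. The question is what the output determines.

Call plant \eqref{plant} \emph{reduced} if all its channels are active on $\cV$, no two of them are twins on $\cV$, and each has a path to $y$ in the graph of the plant. Compare it with a second plant of the form \eqref{plant}, marked by tildes. The second plant has the same numbers of inputs and outputs, but any order and any real delays.

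For one analytic nonlinearity, uniqueness up to scalings, delays and loop transformations is due to Boyd and Chua \cite{BC85}. For generic delay-free neural networks, uniqueness of the weights is due to Albertini and Sontag \cite{AS93}. The time shifts of individual channels that appear below are studied, for networks, in \cite{LPK13}.

\begin{theorem}\label{Th4}
Let both plants satisfy Assumption \ref{As1}, and let the joint list $\phi_1,\dots,\phi_l,\tilde\phi_1,\dots,\tilde\phi_{\tilde l}$ satisfy Assumption \ref{As2}. Let the first plant be reduced, with $l\ge1$, and let $\tilde l\le l$. Then the following are equivalent.
\begin{enumerate}
\item[(a)] For some initial data of the two plants, their outputs coincide under every input.
\item[(b)] We have $\tilde l=l$ and, after renumbering, $\tilde\phi_j=\phi_j$. Moreover, there are admissible signs $\kappa_j$ and numbers $\theta_j$ such that, for all channels $i,j$ and all $\nu\ge0$,
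\begin{equation}\label{markov}
\begin{bmatrix}\tilde C\\ \kappa_i\delta^{-\theta_i}\tilde H_i\end{bmatrix}\tilde A^\nu\big[\,\tilde B\ \ \kappa_j\delta^{\theta_j}\tilde D^j\,\big]
=\begin{bmatrix}C\\ H_i\end{bmatrix}A^\nu\big[\,B\ \ D^j\,\big].
\end{equation}
\end{enumerate}
Furthermore, almost every realization of a rich input has the following property, simultaneously for all such pairs in which both plants are ISS, and for all initial data: if $y(t)-\tilde y(t)\to0$, then (b) holds.
\end{theorem}

\begin{proof}
Regard the pair as one plant with state $(x,\tilde x)$, matrices $\mathbf A=\operatorname{diag}\{A,\tilde A\}$ and $\mathbf B=\col\{B,\tilde B\}$, and the channels of both plants. If the initial inputs differ, restart after a stretch of zero input. Let $\mathbf V_\nu$ and $\mathbf V$ be the subspaces \eqref{rec} of this plant.

The projection of $\mathbf V_\nu$ on the first factor is $\cV_\nu$. This follows by induction, because activity and the twin relation among the channels of the first plant depend only on that projection. As the first plant is reduced, each of its channels belongs to a twin class on $\mathbf V$, and no class contains two of them.

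Assume (a), and let $\mathbf v$ be a pulse in $\mathbf V$. Apply Theorem \ref{Th1}(a) with $N=1$, $\sigma_1=0$ and a sufficiently late interval $J$. Since the outputs always agree, $[C\ \ {-\tilde C}]\,\mathbf v(0)=0$. The same applies to all shifts of $\mathbf v$, so
\begin{equation}\label{ann}
[C\ \ {-\tilde C}]\,\mathbf V=0 .
\end{equation}

Call a channel of the first plant \emph{paired} if its class contains a channel of the second plant. If $j$ is not paired, then $(D^j,0)\in\mathbf V$, and so $(A^\nu D^j,0)\in\mathbf V$ for all $\nu$. By \eqref{ann}, $CA^\nu D^j=0$. The twin relation of any paired channel $i$ gives $H_iA^\nu D^j=0$. Thus every edge leaving an unpaired channel ends at an unpaired channel. Since each channel has a path to $y$, all channels are paired.

Because $\tilde l\le l$, each class consists of exactly one channel of each plant. After renumbering,
\[
\tilde H_j\tilde v=\kappa_j\delta^{\theta_j}H_jv\quad\text{for }(v,\tilde v)\in\mathbf V,\qquad
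\mathbf D^j:=\col\{D^j,\kappa_j\delta^{\theta_j}\tilde D^j\}\in\mathbf V .
\]
Applying these relations and \eqref{ann} to the columns of $\mathbf A^\nu[\mathbf B\ \ \mathbf D^j]$ gives \eqref{markov}.

Conversely, assume (b), and let $\mathbf V'$ be the span of the columns of all the matrices $\mathbf A^\nu[\mathbf B\ \ \mathbf D^j]$. By \eqref{markov}, on any subspace of $\mathbf V'$ the two channels numbered $j$ are either both inactive or twins. So the recursion \eqref{rec} never leaves $\mathbf V'$, and \eqref{ann} holds. Theorem \ref{Th1}(b) gives (a) with zero initial data.

For the last assertion, fix a countable base of nonempty weak$^*$ open sets of inputs on each interval $[0,T]$ with integer $T$. Almost surely a rich input has arbitrarily late pieces in each of these sets. This event does not involve the plants. Suppose that (b) fails for a pair of ISS plants. Then some input separates their outputs from zero data. Precede it by a long stretch of zero input, as in the proof of Theorem \ref{Th2}(b). This gives an open set of pieces, of integer length, that separate the outputs by a fixed amount whenever they occur late enough. Hence $y-\tilde y$ does not tend to zero.
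\end{proof}

When the nonlinearities are known functions of the whole state, no ambiguity is left.

\begin{corollary}\label{Co1}
In Theorem \ref{Th4}, let the plants have the same order, the same $C\ne0$, and the same pairwise different functions $\phi_j$, with $H_j=\tilde H_j=I$. Let the first plant pass the test \eqref{test}. Then (b) implies $\tilde A=A$, $\tilde B=B$ and $\tilde D=D$. In other words, all matrices and all delays with nonzero coefficients coincide.
\end{corollary}

\begin{proof}
Multiply the second block row of \eqref{markov} by $C$ and compare it with the first. This gives $(1-\kappa_i\delta^{\theta_i})\,CA^\nu[B\ \ D^j]=0$. By \eqref{test}, the columns of the matrices $A^\nu[B\ \ D^j]$ span $\F^n$, so $\kappa_i\delta^{\theta_i}=1$ for all $i$. Now \eqref{markov} gives $\tilde B=B$, $\tilde D=D$ and $(\tilde A-A)A^\nu[B\ \ D]=0$ for all $\nu$. Hence $\tilde A=A$.
\end{proof}

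The corollary applies even with one input and one output, and Proposition \ref{Pr1}(c) provides nonlinearities that satisfy its hypotheses. Theorem \ref{Th4} and Corollary \ref{Co1} are uniqueness statements. They do not give an algorithm for the unmatched case.

\section{Examples}\label{sec6}

Consider the plant
\begin{equation}\label{ex}
\begin{aligned}
\dot x_1(t)&=-6x_1(t)+b\,\phi(x_3(t-h_2))+u(t),\\
\dot x_2(t)&=-6x_2(t)+u(t-h_1),\\
\dot x_3(t)&=-6x_3(t)+\phi(x_1(t-h_2))-\phi(x_2(t)),\qquad y=\col\{x_1,x_3\},
\end{aligned}
\end{equation}
where $h_1,h_2>0$, $|b|\le1$, and $\phi$ is a scalar function of the form \eqref{rough}. The linear part has a controllable subspace of dimension one over $\F$, and $\phi$ has kinks in every interval. Assumption \ref{As2} holds by Proposition \ref{Pr1}(c). In each equation the nonlinear gain is at most $2$, against a damping of $6$. So the plant is ISS by Halanay's inequality in the maximum norm.

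Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the coordinate vectors, and let channel $j$ be $\phi(x_j)$. Then
\[
B=\mathbf e_1+\delta^{h_1}\mathbf e_2,\qquad D^1=\delta^{h_2}\mathbf e_3,\qquad D^2=-\mathbf e_3,\qquad D^3=b\,\delta^{h_2}\mathbf e_1 .
\]
On $\cV_0$, the third channel is inactive and the first two are twins, with
\[
D^{\{1,2\}}=(\delta^{h_2}-\delta^{h_1})\,\mathbf e_3 .
\]
If $h_1=h_2$, the recursion stops. Otherwise $\mathbf e_3\in\cV_1$, the third channel becomes active, and $\cV_2$ is spanned by $B$, $\mathbf e_3$ and $b\,\mathbf e_1$. By Theorem \ref{Th2}, all regressors of \eqref{ex} can be persistently excited from all initial data if and only if
\[
h_1\ne h_2\quad\text{and}\quad b\ne0 .
\]

Assume these conditions, and suppose that only the second equation is known. Take any list of $N$ candidate delays that contains $0$, $h_1$ and $h_2$. Assumption \ref{As3} holds with $G=C\T$ and $L=1$. The matrices $\bar D_i$ have operator norm at most one, and at most two of them are nonzero. With $P=I$, $Y=0$, $S_1=S_2=3I$ and $\lambda_i=2$,
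\[
\Psi\le-2|\chi_0|^2-|\chi_1|^2-|\chi_2|^2-\sum_{i=0}^2|\psi_i|^2 .
\]
By Theorem \ref{Th3}, under a scalar random telegraph input of any amplitude, the estimates of the state and of all $14N$ coefficients of the first and third equations almost surely converge exponentially.

The second example shows the role of Assumption \ref{As2}. Let
\[
\dot x_1=-x_1+u,\qquad\dot x_2=-x_2+x_1,\qquad
\dot x_3=-2x_3+\tfrac12(x_1+x_2)^2-\tfrac12(x_1-x_2)^2 .
\]
The plant is ISS and neither nonlinearity is affine on an interval. The subspace $\cV_1$ is spanned by $\mathbf e_1$ and $\mathbf e_2$, the two channels are not twins on it, and so $\cV_2=\F^3$. Nevertheless $x_3-x_2^2$ decays as $e^{-2t}$ under every input, so no regressor containing $x_3$ and $x_2^2$ is PE. Assumption \ref{As2} fails here because any two squares of affine functions of $\lambda$ are linearly dependent together with $1$ and $\lambda$.

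\section{Conclusions}\label{sec7}

For MIMO time-delay plants with bounded solutions and independent locally Lipschitz nonlinearities, excitability of all delayed regressors from all initial data is equivalent to a finite rank test. The test extends weak controllability by counting each nonlinearity that the input reaches as a further input. When it holds, a random telegraph input gives PE on average, and for ISS plants a periodic input gives uniform PE. Under matching and an LMI, the gradient identifier then converges exponentially. Applied to two plants at once, the same construction shows what the output determines when the delays are arbitrary and unknown. Discontinuous nonlinearities, and saturations that do not enter along the input directions, remain open. So does the existence of periodic PE inputs for plants that are bounded but not ISS.

\end{document}
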